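# Separating error feedback methods with a fixed compressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berg Thomsen, Taylor and Dieuleveut showed that, with one agent, EF and EF²¹ have the same optimal worst-case rate over contractive compressors, and that compressed gradient descent is faster than both. All three complexities have order $\kappa/\delta$, where $\kappa$ is the condition number and $\delta$ the contraction parameter. We show that both comparisons can fail polynomially once the compressor is fixed. For every damped projection compressor, including damped Top-$K$, low-rank and sign compression, EF has *additive* complexity in the condition number and the damping. For every such compressor that is nonlinear, EF²¹ must pay the *product*. We also give a low-bit quantizer on $\mathbb R^d$ for which EF is $\Theta(d)$ times faster than both other methods, and a compressor for which EF²¹ is polynomially faster than EF.

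## 1 Introduction

Compression lowers the cost of communication in distributed optimization, and error feedback is meant to repair the resulting loss of information. Consider one agent minimizing $f\in\mathcal F_{\mu,L}$, the class of $L$-smooth, $\mu$-strongly convex functions. Given a compressor $\mathcal C$ and a step size $\eta>0$, the basic methods are compressed gradient descent (CGD), classic error feedback (EF) [3, 4] and EF²¹ [5]:

$$
\begin{aligned}
\mathrm{CGD}:\quad&x_{k+1}=x_k-\eta\,\mathcal C(\nabla f(x_k));\\
\mathrm{EF}:\quad&v_k=e_k+\eta\nabla f(x_k),\quad m_k=\mathcal C(v_k),\quad x_{k+1}=x_k-m_k,\quad e_{k+1}=v_k-m_k;\\
\mathrm{EF}^{21}:\quad&x_{k+1}=x_k-\eta h_k,\quad h_{k+1}=h_k+\mathcal C(\nabla f(x_{k+1})-h_k).
\end{aligned}
$$

The *standard initializations* are $e_0=0$ and $h_0=\mathcal C(\nabla f(x_0))$.

**Assumption 1 (Contractive compressor).** For some $\delta\in(0,1]$ and all $v$, we have $\|v-\mathcal C(v)\|^2\le(1-\delta)\|v\|^2$. We always take the largest such $\delta$.

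Berg Thomsen, Taylor and Dieuleveut [1] found the exact optimally tuned rates under this assumption, with $\epsilon=1-\delta$ in their notation. Their worst case ranges over compressors as well as functions, separately for each method. A user, however, runs all three methods with the same compressor.

> How far can these rates improve for a given compressor?
> Do EF and EF²¹ remain equivalent, and does CGD remain the best?

**Contributions.**

1. For damped projections, EF admits a step size independent of the damping (Theorem 1).
2. For every nonlinear member of that family, the step size of EF²¹ must shrink in proportion to the damping factor (Theorem 2).
3. EF can match the order of uncompressed gradient descent while both other methods suffer the full slowdown $1/\delta$. Conversely, EF²¹ can beat EF by a factor of order at least $\delta^{-1/2}$ (Theorem 3).

**Paper outline.** Section 2 gives background, Section 3 states the results, and Section 4 explains the mechanism. Section 5 discusses their limits. The proofs are in the appendix.

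**Notations.** We write $\kappa=L/\mu$, and $x_\star,f_\star$ for the minimizer and minimum of $f$. Unmarked norms are Euclidean.

## 2 Background

### 2.1 Theoretical results on CGD, EF, EF²¹

The results of [1] give complexity $O(\kappa/\delta)$ for all three methods. The matching lower bounds for EF and EF²¹ use quadratic functions and the compressor $(1+\sqrt\epsilon)I$. The sequel [2] obtains the same common rate for several agents sharing a minimizer, and shows that EF can cycle when their minimizers differ. Richtárik, Sokolov and Fatkhullin [5] had shown that EF and EF²¹ coincide for deterministic, additive, positively homogeneous compressors. We know of no earlier separation of their tuned complexities with one agent and exact gradients on $\mathcal F_{\mu,L}$.

For $\mathcal C=\theta I$, both methods are the heavy-ball method, whose global convergence is studied in [6]. Scaling a nonlinear compressor inside an EF²¹-type update appears in [7]. Moayedikia [8] uses projections onto cones to bound the buffer of a different, momentum-based recursion.

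### 2.2 Interpolation and cycles

For triples $(X_k,G_k,F_k)$, define

$$B_{jk}=F_j-F_k-\langle G_k,X_j-X_k\rangle .$$

By [9, Theorem 4], finitely many triples are points, gradients and values of a function in $\mathcal F_{\mu,L}$, with $\mu<L$, if and only if, for all $j,k$,

$$
B_{jk}\ge\frac\mu2\|X_j-X_k\|^2+\frac{\|G_j-G_k-\mu(X_j-X_k)\|^2}{2(L-\mu)}.\tag{1}
$$

Following Goujaud, Dieuleveut and Taylor [10, 11], we disprove convergence by interpolating periodic orbits.

### 2.3 Definitions & Notation

**Definition 1 (Complexity for a fixed compressor).** For a method $\mathcal M$, let

$$
\rho(\eta)=\sup\ \limsup_{k\to\infty}\,(f(x_k)-f_\star)^{1/k},\qquad
T(\mathcal M;\mathcal C)=\inf_{\eta:\ \rho(\eta)<1}\frac1{1-\rho(\eta)} .
$$

As in [1], the supremum covers all $f\in\mathcal F_{\mu,L}$ and all initial states.

**Definition 2 (Projection compressor).** Let $S=-S$ be a closed cone, possibly nonconvex. A *projection compressor with parameter $\alpha>0$* is a nearest-point map $P$ onto $S$ such that $\|P(v)\|^2\ge\alpha\|v\|^2$ for all $v$. Ties are broken so that $P(tv)=tP(v)$ for all $t\in\mathbb R$. For $\theta\in(0,1]$, we call $\theta P$ a *damped projection*.

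Examples are Top-$K$, best rank-$r$ approximation, and the scaled sign $\|v\|_1\operatorname{sign}(v)/d$ with signs in $\{\pm1\}$. The nearest-point property gives

$$
\langle P(v),v\rangle=\|P(v)\|^2,\qquad
\tfrac12\|P(v)\|^2=\max_{z\in S}\left(\langle z,v\rangle-\tfrac12\|z\|^2\right).
$$

Hence $\|P(\cdot)\|$ is a norm, and $P(v)$ is a subgradient at $v$ of the convex function $\frac12\|P(\cdot)\|^2$. For the best $\alpha$, the compressor $\theta P$ has $\delta=\alpha\theta(2-\theta)$.

## 3 Main results

### 3.1 Additive complexity of EF

We allow a different projection and damping on each block of coordinates.

**Theorem 1.** *Let $\mathcal C(v)=(\theta_jP_j(v^{(j)}))_j$, where each $P_j$ is a projection compressor with parameter $\alpha$ and $\theta_j\in[\theta,1]$. Run EF on $f\in\mathcal F_{\mu,L}$ from any state, with $\eta\le\alpha/(1000L)$. Set*

$$
E_k=\eta(f(x_k)-f_\star)+\sum_j\frac{\theta_j}2\|P_j(e_k^{(j)})\|^2,\qquad
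M=\frac2{\eta\mu}+\frac{1000}{\alpha\theta}.
$$

*Then $E_k\le M(1-1/M)^kE_0$. In particular,*

$$T(\mathrm{EF};\mathcal C)=O\!\left(\frac{\kappa+1/\theta}{\alpha}\right).$$

Assumption 1 alone gives $O(\kappa/(\alpha\theta))$.

### 3.2 Multiplicative complexity of EF²¹

**Theorem 2.** *For every projection compressor $P\ne I$ there is a constant $A$ with the following property. If $\theta\le1/A$, $\kappa\ge A$ and $\eta\ge A\theta/L$, then EF²¹ with compressor $\theta P$ fails to converge for some $f\in\mathcal F_{\mu,L}$ and some initial state. Consequently,*

$$T(\mathrm{EF}^{21};\theta P)=\Theta(\kappa/\theta),$$

*with constants depending only on $P$.*

The exception is necessary. For $P=I$, the two methods coincide and Theorem 1 applies to both.

### 3.3 Comparison of all three methods

We use three deterministic, positively homogeneous compressors.

**A sparsifier.** On $\mathbb R^3$, let $\mathcal C_1(v)=(v_1,\theta\operatorname{Top}_1(v_2,v_3))$. Here $\delta=\Theta(\theta)$.

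**A saturating quantizer.** On $\mathbb R^d$, let $b\ge0$ solve $\sum_i(|v_i|-b)_+=db$. Let $\mathcal C_2$ round each coordinate to a nearest element of

$$\{0,\pm b,\pm b/2,\dots,\pm b/2^J\},\qquad J=\lceil\log_4(2d)\rceil .$$

The threshold minimizes $\sum_i(|v_i|-b)_+^2+db^2$, in the spirit of the clipping rules of [12]. For $d\le2^{27}$, a message consists of $b$ and five bits per coordinate. Here $\delta=\Theta(1/d)$.

**A compressor with cross-talk.** Let $\theta\le1/2$ and $N=\lfloor\theta^{-3/4}\rfloor$. Extend the standard basis $\mathbf b_0,\dots,\mathbf b_{N-1}$ of $\mathbb R^N$ by $\mathbf b_{j+N}=-\mathbf b_j$. On $\mathbb C\times\mathbb R^N$, viewed as a real space, set

$$
\mathcal C_3(v',v'')=\left(\theta v',\ v''-\tfrac12\sqrt\theta\,|v'|\,\mathbf b_j\right)
\quad\text{for }\arg v'\in\left[\tfrac{j\pi}N,\tfrac{(j+1)\pi}N\right).
$$

Here $\delta=\frac74\theta-\theta^2=\Theta(\theta)$.

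**Theorem 3.** *There is an absolute constant $A$ such that, whenever $\delta\le1/A$ and $\kappa\ge A/\delta$, the complexities $T$ are as follows, with absolute implied constants.*

| Compressor | CGD | EF | EF²¹ |
|---|---|---|---|
| $\mathcal C_1$ or $\mathcal C_2$ | $\Theta(\kappa/\delta)$ | $\Theta(\kappa)$ | $\Theta(\kappa/\delta)$ |
| $\mathcal C_3$ | $\Theta(\kappa/\delta)$ | $\Omega(\kappa/\sqrt\delta)$ | $\Theta(\kappa)$ |

*For $\mathcal C_1$, all the lower bounds hold from the standard initializations.*

For the compressor $(1+\sqrt\epsilon)I$ of [1], the three orders are $\kappa$, $\kappa/\delta$ and $\kappa/\delta$. Thus each method can be polynomially faster than both of the others.

### 3.4 Why quadratic functions cannot separate EF from EF²¹

Let $f$ be quadratic with Hessian $D$. In EF²¹, put $y_k=-h_k$ and $e_k=\nabla f(x_k)-h_k$. The vector being compressed is $v_k=e_k+\eta Dy_k$, and

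$$y_{k+1}=y_k-\mathcal C(v_k),\qquad e_{k+1}=v_k-\mathcal C(v_k).$$

This is EF on $\frac12\langle y,Dy\rangle$, for *every* compressor. A separation therefore requires both a nonlinear compressor and a nonquadratic objective.

## 4 Methodology

The following picture is heuristic and is not used in the proofs. Write $\mathcal C=\nabla K$ with $K=\frac\theta2\|P(\cdot)\|^2$. For small $\theta$, and up to friction terms, the methods resemble

$$
\mathrm{EF}:\ \ \dot x=-\nabla K(v),\quad\dot v=\eta\nabla f(x);
\qquad\qquad
\mathrm{EF}^{21}:\ \ \ddot x=-\eta\,\mathcal C(\nabla f(x)).
$$

The first system conserves $\eta f+K$. The compressor only changes the kinetic energy, as in Hamiltonian descent [13]. Since $K$ is not smooth, we prove energy decay for exponential averages of the iterates, a device related to Zames–Falb multipliers [14].

In the second system, the compressor distorts the force, which can then do work around a closed orbit. We first find an orbit along a level curve of $f$. The work around nearby orbits is a quadratic form with kernel $\langle v,P(w)\rangle-\langle w,P(v)\rangle$. Unless $P$ is linear, this form takes both signs, so a small perturbation can cancel the friction exactly.

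## 5 Conclusion

The equality of EF and EF²¹, and the advantage of CGD, depend on taking the worst compressor for each method. For a fixed compressor, EF can remove the whole factor $1/\delta$ while the other two methods retain it.

These results compare methods. They do not say that our compressors make the best use of a bit budget. Also, Theorem 2, the EF²¹ lower bound for $\mathcal C_2$ and the EF lower bound for $\mathcal C_3$ use initial states on a cycle, as Definition 1 permits. Two questions remain open:

- Can EF²¹ beat EF by the full factor $1/\delta$?
- Does Theorem 2 hold from the standard initialization for every $P$?

## A Auxiliary lemmas

**Lemma 1.** *Let $0<c\le1$. A finite or countable family satisfying*

$$B_{jk}\ge c\left(\|X_j-X_k\|^2+\|G_j-G_k\|^2\right)\quad\text{for all }j,k\tag{2}$$

*is interpolated by a function in $\mathcal F_{c,3/c}$.*

*Proof.* For $\mu=c$ and $L=3/c$ we have $L-\mu\ge2/c$, so (2) implies (1). In the countable case, interpolants of the initial segments share a value and a gradient at one point and have uniformly Lipschitz gradients. The Arzelà–Ascoli theorem gives a limit interpolating all the triples. ∎

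**Lemma 2.** *Suppose $\mathcal C(v)=\theta v$ on a line through the origin, where $0<\theta<2$. Then, already from the standard initializations:*

- *CGD has $\rho\ge1-2\theta\eta\mu$, and $\rho\ge1$ if $\theta\eta L\ge2$.*
- *EF and EF²¹ have $\rho\ge1-4\eta\mu$, and $\rho\ge1$ if $\theta\eta L\ge4-2\theta$.*

*In the cases $\rho\ge1$, there is a nonconvergent run.*

*Proof.* Start on the line, with $f=\frac\lambda2\|x\|^2$ and $\lambda\in\{\mu,L\}$. CGD multiplies $x_k$ by $1-\theta\eta\lambda$. The other two methods follow the linear recurrence with $x_{-1}=x_0$ and characteristic polynomial

$$\chi(z)=z^2-(2-\theta-\theta\eta\lambda)z+1-\theta .$$

Since $1$ is not a root, each root occurs in the solution. The roots satisfy $\sum_i(1-z_i)^{-1}=\chi'(1)/\chi(1)>1/(\eta\lambda)$, so one lies within $2\eta\lambda$ of $1$. If $\chi(-1)=4-2\theta-\theta\eta\lambda\le0$, one root is at most $-1$. ∎

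**Lemma 3.** *(i) If $E_k\ge0$, $M>1$ and $\sum_{j\ge k}E_j\le ME_k$ for all $k$, then $E_k\le M(1-1/M)^kE_0$.*

*(ii) Every run of EF with $e_k\to0$ satisfies*

$$\eta\sum_{k\ge0}(f(x_k)-f_\star)\le\|x_0-x_\star\|^2+\tfrac12\|e_0\|^2+\sum_{k\ge0}\langle m_k,v_k\rangle .$$

*Proof.* For (i), the tail sums contract by the factor $1-1/M$.

For (ii), take $x_\star=0$ and write $u_k=\eta\nabla f(x_k)$. The virtual iterate $z_k=x_k-e_k$ of [4] satisfies $z_{k+1}=z_k-u_k$. Therefore

$$\|z_{k+1}\|^2-\|e_{k+1}\|^2=\|z_k\|^2-\|e_k\|^2-2\langle u_k,x_k\rangle+2\langle m_k,v_k\rangle-\|m_k\|^2 .$$

Sum over $k$, and use convexity and $\|z_0\|^2-\|e_0\|^2\le2\|x_0\|^2+\|e_0\|^2$. ∎

## B Missing proofs

### B.1 Proof of Theorem 1

Put $\beta=\alpha/20$, $\lambda=\eta L/\beta\le1/50$ and $u_k=\eta\nabla f(x_k)$.

**Averaging.** For $k<0$, set $x_k=x_0$, $v_k=e_0$ and $u_k=m_k=0$. Then $x_{k+1}=x_k-m_k$ and $v_{k+1}=v_k+u_{k+1}-m_k$ for all integers $k$. For a sequence $a$, define

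$$\bar a_k=\beta\sum_{i\ge0}(1-\beta)^ia_{k-i},\qquad\text{so that}\qquad a_{k+1}=\bar a_k+\frac{\bar a_{k+1}-\bar a_k}{\beta}.$$

Fix $k\ge-1$ and write $(y,w,p,s)=(\bar x_k,\bar v_k,\bar m_k,\bar u_k)$. A subscript $+$ denotes the next value, and $\Delta$ the increment. By linearity,

$$\Delta y=-p,\qquad\Delta w=s_+-p .$$

**One block.** Restrict all vectors to block $j$, and define

$$
\begin{aligned}
K(w)&=\tfrac{\theta_j}2\|P_j(w)\|^2,&Q(p,w)&=4\theta_j\langle p,w\rangle-\alpha\theta_j^2\|w\|^2-3\|p\|^2,\\
R&=\tfrac12\|p\|^2-\langle p,s\rangle,&\Gamma&=\langle\Delta p,\Delta w\rangle .
\end{aligned}
$$

Convexity and $m_{k+1}\in\partial K(v_{k+1})$ give

$$
\Delta K\le\beta\big(K(v_{k+1})-K(w)\big)\le\langle m_{k+1},\Delta w\rangle
=\langle p,s_+\rangle-\|p\|^2+\frac\Gamma\beta.\tag{3}
$$

As $Q$ is a quadratic form,

$$Q_+=(1-\beta)Q+\beta Q(m_{k+1},v_{k+1})-\frac{1-\beta}\beta Q(\Delta p,\Delta w).$$

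Here $Q(m_{k+1},v_{k+1})=\theta_j^2(\|P_j(v_{k+1})\|^2-\alpha\|v_{k+1}\|^2)\ge0$. Maximizing over $w$ gives $Q\le4\|p\|^2/\alpha\le(1-\beta)\|p\|^2/(4\beta)$. Hence

$$-\frac{\Delta Q}{1-\beta}\le\frac14\|p\|^2+\frac{4\theta_j\Gamma-3\|\Delta p\|^2}\beta.\tag{4}$$

Direct expansion gives

$$\Delta R=-\Gamma+\tfrac12\|\Delta p\|^2-\langle p,\Delta s\rangle.\tag{5}$$

Let $U$ be the sum over all blocks of $K-Q/(1-\beta)+(1+4\theta_j)R/\beta$. When (3)–(5) are combined with these weights, $\Gamma$ cancels. Returning to full vectors and using Cauchy–Schwarz, we obtain

$$\Delta U\le\langle p,s_+\rangle-\frac34\|p\|^2-\frac{\|\Delta p\|^2}{2\beta}+\frac5\beta\|p\|\,\|\Delta s\|.\tag{6}$$

Since $R\ge\frac14\|p\|^2-\|s\|^2$, the bound on $Q$ also gives $U\ge-5\|s\|^2/\beta$.

**The Lyapunov function.** Set

$$\zeta=s-\eta\nabla f(y),\qquad\Phi=\eta(f(y)-f_\star),\qquad\mathcal V=\Phi+U+\frac{36}\beta\|\zeta\|^2 .$$

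Smoothness gives $\|s\|^2\le2\|\zeta\|^2+4\beta\lambda\Phi$, so $\mathcal V\ge0$.

Because $x_{k+1}-y=-p/\beta$, we have $\|u_{k+1}-\eta\nabla f(y)\|\le\lambda\|p\|$. Together with $s_+=(1-\beta)s+\beta u_{k+1}$, this shows that both $\|\Delta s\|/\beta$ and $\|s_+-\eta\nabla f(y)\|$ are at most $\|\zeta\|+\lambda\|p\|$. It also gives $\|\zeta_+\|\le(1-\beta)\|\zeta\|+2\beta\lambda\|p\|$, and therefore

$$\|\zeta_+\|^2\le(1-\beta)\|\zeta\|^2+4\beta\lambda^2\|p\|^2 .$$

Finally, $\Delta\Phi\le-\langle\eta\nabla f(y),p\rangle+\frac{\beta\lambda}2\|p\|^2$. Combine these bounds with (6) and $6\|p\|\|\zeta\|\le\frac14\|p\|^2+36\|\zeta\|^2$:

$$
\Delta\mathcal V\le-\left(\frac12-6\lambda-144\lambda^2-\frac{\beta\lambda}2\right)\|p\|^2-\frac{\|\Delta p\|^2}{2\beta}
\le-\frac{\|p\|^2}4-\frac{\|\Delta p\|^2}{2\beta}
\le-\frac\beta4\|m_{k+1}\|^2 .
$$

The last step uses $m_{k+1}=p+\Delta p/\beta$.

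**The rate.** At $k=-1$ we have $p=s=0$, $y=x_0$ and $w=e_0$. There, $-Q/(1-\beta)\le3K$ in each block and $36\|\zeta\|^2/\beta\le72\lambda\Phi$. Thus $\mathcal V\le4E_0$ initially, and

$$\sum_{k\ge0}\langle m_k,v_k\rangle\le\frac1\theta\sum_{k\ge0}\|m_k\|^2\le\frac{320}{\alpha\theta}E_0 .$$

In each block, the triangle inequality gives $\|P_j(e_{k+1})\|\le2\|P_j(v_k)\|$. The second term of $E_{k+1}$ is therefore at most $2\langle m_k,v_k\rangle$. In particular, $e_k\to0$.

We also have $\|x_0-x_\star\|^2\le2E_0/(\eta\mu)$ and $\frac12\|e_0\|^2\le E_0/(\alpha\theta)$. Lemma 3(ii) yields

$$\sum_{k\ge0}E_k\le\left(\frac2{\eta\mu}+\frac{961}{\alpha\theta}+1\right)E_0\le ME_0 .$$

The initial state was arbitrary, so this holds starting from every index. Lemma 3(i) completes the proof. ∎

### B.2 Proof of Theorem 2

**Lemma 4.** *Let $P\ne I$ be a projection compressor. There are $c,\nu_0\in(0,1/3]$ and $N_0\ge4$, depending only on $P$, with the following property. For every even $N\ge N_0$ and $\nu\in(0,\nu_0]$, with $\tau=\pi/N$, the system*

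$$
\begin{aligned}
H_{k+1}&=H_k+\tau P(v_k),&X_{k+1}&=X_k-\tau H_k,\\
G_{k+1}&=v_k+\nu H_k,&F_{k+1}&=F_k+\tfrac12\langle G_k+G_{k+1},X_{k+1}-X_k\rangle
\end{aligned}\tag{7}
$$

*has a $2N$-periodic solution satisfying (2), with $X_k$ nonconstant.*

*Proof.* **Step 1: choosing a plane.** If the norm $\|P(\cdot)\|$ came from an inner product, then $P=\nabla\frac12\|P(\cdot)\|^2$ would be linear and invertible. This would force $S=\mathbb R^d$ and $P=I$. By the Jordan–von Neumann theorem, the parallelogram law therefore fails on some plane.

Let $\Pi$ be the orthogonal projection onto that plane, and let $n(\phi)=(\cos\phi,\sin\phi)$ in an orthonormal basis of it. Put

$$a(\phi)=\|P(n(\phi))\|\in[\sqrt\alpha,1],\qquad q(\phi)=\Pi P(n(\phi)).$$

The function $a$ is Lipschitz. The vector $q$ is a subgradient of half the squared planar norm, which is differentiable outside countably many directions. At all other angles, $q$ is continuous and

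$$q=a^2n+aa'n'.\tag{8}$$

In particular, $q$ is Riemann integrable.

**Step 2: the work functional.** For a $\pi$-periodic Lipschitz function $\sigma$, define

$$\mathcal H_\sigma(\phi)=\frac12\int_{\phi-\pi}^{\phi}\sigma q,\qquad W[\sigma]=-\int_0^\pi\sigma\langle n,\mathcal H_\sigma\rangle .$$

Since $q(\phi+\pi)=-q(\phi)$, the function $\mathcal H_\sigma$ is the unique $\pi$-antiperiodic primitive of $\sigma q$. For $\sigma_0=a^{-3}$, equation (8) gives

$$\mathcal H_{\sigma_0}=-n'/a,\qquad W[\sigma_0]=0.\tag{9}$$

Splitting the integral defining $\mathcal H_\sigma$ at $0$ shows that

$$
W[\sigma]=\frac12\iint_{0<\psi<\phi<\pi}\sigma(\phi)\sigma(\psi)D(\phi,\psi)\,d\psi\,d\phi,
$$

where $D(\phi,\psi)=\langle n(\psi),q(\phi)\rangle-\langle n(\phi),q(\psi)\rangle$.

Suppose $D$ vanished at all pairs of continuity points of $q$. Fixing two independent directions $n(\psi)$ would express $q(\phi)$ as a linear function of $n(\phi)$ on a dense set. Then $a^2=\langle n,q\rangle$ would be a quadratic form in $n$, contradicting Step 1.

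Choose, then, continuity points $0<\psi<\phi<\pi$ with $D(\phi,\psi)\ne0$. Let $\chi_1,\chi_2$ be smooth periodic bumps of unit mass at these points. As the bumps narrow, $W[\chi_1\pm\chi_2]\to\pm D(\phi,\psi)/2$, because $D$ vanishes on the diagonal. Thus $W$ takes both signs. By (9), for every $\chi$ and $t$,

$$W[\sigma_0+t\chi]+W[\sigma_0-t\chi]=2t^2W[\chi].$$

Consequently, for every $r\in(0,1/2)$, there are $\sigma^\pm$ with

$$\|\sigma^\pm-\sigma_0\|_\infty+\operatorname{Lip}(\sigma^\pm-\sigma_0)\le r,\qquad W[\sigma^-]<0<W[\sigma^+].$$

We will choose $r$ small, then fix $\sigma^\pm$, and finally choose $\nu_0$ small and $N_0$ large.

**Step 3: an exact discrete cycle.** For $\sigma$ on the segment from $\sigma^-$ to $\sigma^+$, set $\phi_k=(k+\frac12)\tau$ and

$$
v_k=\sigma(\phi_k)n(\phi_k),\qquad
H_k=\frac\tau2\sum_{i=k-N}^{k-1}P(v_i),\qquad
X_k=-\frac\tau2\sum_{i=k-N}^{k-1}H_i.\tag{10}
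$$

These sequences change sign under $k\mapsto k+N$, so they satisfy the first line of (7). Define $G$ and $F$ by the second line, with $F_0=0$. The sequences $v,H,X,G$ are bounded and have increments $O(\tau)$, with constants depending only on $P$.

Convergence of Riemann sums gives $\Pi H_k=\mathcal H_\sigma(k\tau)+o(1)$ as $N\to\infty$, uniformly in $k$ and along the segment. Hence

$$F_N-F_0=W[\sigma]+O(\nu)+o(1).$$

For small $\nu$ and large $N$, this has opposite signs at the two ends of the segment. It is continuous in $\sigma$, since $P(v_k)=\sigma(\phi_k)P(n(\phi_k))$. Choose $\sigma$ so that it vanishes. Then $F$ is periodic too.

**Step 4: interpolation.** Let $0<j-k\le N$ and $t=(j-k)\tau$. By (7),

$$B_{jk}=-\tau\sum_{i=k}^{j-1}\left\langle\frac{G_i+G_{i+1}}2-G_k,\ H_i\right\rangle .$$

Put $G^0_{i+1}=\sigma_0(\phi_i)n(\phi_i)$. The increments of $G-G^0$ are $O((r+\nu)\tau)$, so replacing $G$ by $G^0$ costs $O((r+\nu)t^2)$. The sequence $G^0$ lies in the plane and has increments $O(\tau)$. By (9), we may then replace $H_i$ by $-n'(i\tau)/a(i\tau)$, at a cost of $(O(r)+o(1))t^2$. Now

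$$
\begin{aligned}
\left\langle\frac{G_i^0+G_{i+1}^0}2,\ n'(i\tau)\right\rangle&=\frac{\sin(\tau/2)}2\big(\sigma_0(\phi_i)-\sigma_0(\phi_{i-1})\big)=O(\tau^2),\\
-\langle G_k^0,n'(i\tau)\rangle&=\sigma_0(\phi_{k-1})\sin\big((i-k+\tfrac12)\tau\big).
\end{aligned}
$$

The first terms contribute $O(\tau t^2)$ in total. Since $\sigma_0\ge1$ and $a\le1$, the second terms contribute at least

$$\tau\sum_{l=0}^{j-k-1}\sin\big((l+\tfrac12)\tau\big)=\frac{\tau(1-\cos t)}{2\sin(\tau/2)}\ge\frac{2t^2}{\pi^2}.$$

With the constants chosen in the stated order, $B_{jk}\ge t^2/6$. For $0<k-j\le N$, the sum runs over $j\le i<k$. Its prefactor and the sines both change sign, so the same bound holds.

By periodicity, these cases cover all pairs. As $\|X_j-X_k\|$ and $\|G_j-G_k\|$ are $O(|t|)$, condition (2) follows. Finally, $B_{01}+B_{10}>0$ forces $X_0\ne X_1$. ∎

*Proof of Theorem 2.* On any line contained in $S$, the compressor equals $\theta I$. Lemma 2 therefore covers $\theta\eta L>4$.

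Otherwise, let $N$ be the least even integer such that $N\ge N_0$ and

$$s:=\frac{\eta\theta N^2}{\pi^2}\ge\frac3{cL}.$$

Then $N\le2+\max\{N_0,\pi\sqrt{3/(c\theta\eta L)}\}$. For large $A$, the hypotheses $\theta\le1/A$ and $\eta L\ge A\theta$ give $\nu:=\theta N/\pi\le\nu_0$. Since $\theta\eta L\le4$, we also have $sL=O(1)$, and hence $s\le c/\mu$ when $\kappa\ge A$.

Let $F$ interpolate the cycle of Lemma 4, using Lemma 1. Then $f(x)=sF(x/s)$ belongs to $\mathcal F_{\mu,L}$. Because $s\tau=\eta\nu$ and $\nu\tau=\theta$, system (7) says exactly that

$$x_k=sX_k,\qquad h_k=\nu H_k$$

is a run of EF²¹ on $f$. This run does not converge.

For the remaining step sizes $\eta<A\theta/L$, Lemma 2 gives $1-\rho\le4A\theta/\kappa$. The matching upper bound on $T$ is from [1]. ∎

### B.3 Proof of Theorem 3

All upper bounds $O(\kappa/\delta)$ follow from [1]. Each of the three compressors equals $I$ or $I/2$ on some line. For $\mathcal C_2$, this is the line through $(1,\dots,1)$. By Lemma 2, convergence requires $\eta L<6$, and every method has $T=\Omega(\kappa)$.

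Now run CGD on $\frac\mu2\|x\|^2$. For $\mathcal C_1$, a vector on the second axis is multiplied by $1-\theta\eta\mu$ at each step. The same holds for the first block under $\mathcal C_3$. For $\mathcal C_2$, the factor on any axis is $1-\eta\mu/(d+1)$. This proves the CGD column. Five bounds remain, besides the bound for EF with $\mathcal C_1$, which is Theorem 1.

**EF²¹ with $\mathcal C_1$, from the standard initialization.** We ramp up to the cycle, using the uncompressed coordinate to make the ramp interpolable. Apply Lemma 4 to planar Top-1, with $N$ chosen so that $\nu=\theta N/\pi\in[\nu_0/2,\nu_0]$.

For $-2N\le k<0$, replace $v_k$ by $(1+\frac k{2N})v_k$. Restart the recurrence for $H$ at $H_{-2N}=0$. Pairing the indices $k$ and $k-N$ shows that the resulting $H_0$ is the one in (10). Recompute $G$, and extend $X,F$ backwards from index $1$, by (7).

The triples with $k\ge1$ are unchanged. At the starting index $k_0=1-2N$, we have $G_{k_0}=H_{k_0}=0$. All the data are bounded, with increments $O(\tau)$. With $t=\min\{\tau|j-k|,1\}$, it follows that

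$$|B_{jk}|+\|X_j-X_k\|^2+\|G_j-G_k\|^2=O(t^2).\tag{11}$$

Add the uncompressed coordinate, with position $Z_k=R(1-\tau)^k$, gradient $\nu Z_k$ and additional value $\frac\nu2Z_k^2$. This increases $B_{jk}$ by $\frac\nu2(Z_j-Z_k)^2$. For $j,k\ge1$, condition (2) still holds with a smaller absolute constant.

If $\min\{j,k\}\le0$, then $|Z_j-Z_k|\ge Rt/2$. By (11), condition (2) holds for these pairs as well, once $R$ is large. Call the resulting absolute constant $c'$.

Interpolate and rescale as in B.2, with $s=\eta\nu^2/\theta$. The new coordinate follows gradient descent, since $s\tau=\eta\nu$. We obtain a nonconvergent run of EF²¹ with $h_{k_0}=\mathcal C_1(\nabla f(x_{k_0}))$.

The function lies in $\mathcal F_{\mu,L}$ if $3/(c'L)\le s\le c'/\mu$. The second inequality follows from $\eta L<6$ and $\kappa\ge A/\delta$. Convergence therefore requires the first to fail, which means $\eta L=O(\theta)$. Lemma 2 gives $T=\Omega(\kappa/\theta)$.

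**EF with $\mathcal C_2$.** Let $p$ be $v$ clipped to $[-b,b]^d$, and put $m=\mathcal C_2(v)$, $w=v-p$ and $r=p-m$. Then $\|w\|_1=db$ and $b\le\|p\|$, and $w,r$ have disjoint supports. Each coordinate of $p$ is rounded with relative error at most $1/3$ or absolute error at most $b2^{-J-1}$. Thus

$$\|r\|^2\le\left(\tfrac19+\tfrac18\right)\|p\|^2\le\tfrac14\|p\|^2 .$$

In particular,

$$\|v\|^2-\|v-m\|^2\ge\frac2d\|w\|_1^2+\frac34\|p\|^2\ge\frac{\|v\|^2}{2d}.$$

Together with the action on the axes, this confirms $\delta=\Theta(1/d)$.

Let $K(w)=\|w\|_1^2/(2d)$. Saturated coordinates are rounded exactly and $\|m\|_\infty\le b$, so $m\in\partial K(w)$. Write $p_k,w_{k+1},r_{k+1}$ for the parts of $v_k$. For $k\ge1$, set

$$E_k=\eta(f(x_k)-f_\star)+K(w_k)+\|r_k\|^2 .$$

We have $w_{k+1}-w_k=\eta\nabla f(x_k)+r_k-p_k$. With $\eta=1/(2L)$, smoothness of $f$ and convexity of $K$ give

$$
\begin{aligned}
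E_{k+1}-E_k&\le\tfrac14\|m_k\|^2+\langle m_k,r_k-p_k\rangle+\|r_{k+1}\|^2-\|r_k\|^2\\
&\le\tfrac32\|r_{k+1}\|^2-\tfrac12\|p_k\|^2\ \le\ -\tfrac18\|p_k\|^2 .
\end{aligned}
$$

Both $\langle m_k,v_k\rangle$ and $K(w_{k+1})+\|r_{k+1}\|^2$ are at most $(d+2)\|p_k\|^2$. In particular, $e_k\to0$. Also, $\|e_k\|^2\le2dE_k$. Lemma 3(ii) now gives $\sum_{j\ge k}E_j=O(\kappa+d)E_k$, so $T=O(\kappa+d)=O(\kappa)$ by Lemma 3(i).

**EF²¹ with $\mathcal C_2$.** Let $P$ be the planar scaled sign and $\theta=2/(d+2)$. Suppose $v$ is supported on the first two coordinates and $\min\{|v_1|,|v_2|\}\ge\|v\|_1/(d+2)$. Then $\mathcal C_2(v)=\theta P(v)$.

Since $N$ is even, the angles in (10) stay at least $\pi/(2N)$ away from the axes. The vectors there satisfy $\min\{|v_1|,|v_2|\}\ge\|v\|_1/(\sqrt2N)$, which suffices because $\theta N\le\pi/3$. The cycles of B.2 are therefore cycles for $\mathcal C_2$, after extending $f$ by $\frac\mu2\sum_{i>2}x_i^2$. Convergence requires $\eta L=O(1/d)$, and Lemma 2 gives $T=\Omega(\kappa d)$.

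**EF²¹ with $\mathcal C_3$.** Take $x_\star=0$, $\eta=1/(2L)$ and $\gamma=(1-\theta)/\theta$. Primes denote the first block. For $k\ge1$, let $a_k=h'_k-h'_{k-1}$. The definition of $\mathcal C_3$ gives

$$\nabla f(x_k)=h_k+(\gamma a_k,r_k),\qquad\|r_k\|^2=\frac{|a_k|^2}{4\theta}\le\frac\gamma2|a_k|^2 .$$

It follows that

$$\langle\nabla f(x_k),h_k\rangle\ge\tfrac12\big(\|h_k\|^2+\|r_k\|^2\big)+\tfrac\gamma2\big(|h'_k|^2-|h'_{k-1}|^2\big).$$

By smoothness, $E_k=f(x_k)-f_\star+\frac{\eta\gamma}2|h'_{k-1}|^2$ satisfies

$$E_{k+1}\le E_k-\frac\eta4\big(\|h_k\|^2+\|r_k\|^2\big).\tag{12}$$

Strong convexity and Young's inequality give

$$
f(x_k)-f_\star\le\frac{\|h_k\|^2+\|r_k\|^2}\mu+\gamma\Big(\langle h'_k,x'_{k+1}\rangle-\langle h'_{k-1},x'_k\rangle+\eta|h'_k|^2\Big).
$$

Sum from $k$ to infinity. The boundary term at infinity vanishes, since (12) shows that $x_j$ is bounded and $h_j\to0$. The initial boundary term is at most $(\gamma+1/(\eta\mu))E_k$. By (12), $\sum_{j\ge k}E_j=O(\kappa+1/\theta)E_k$. Lemma 3(i) gives $T=O(\kappa)$.

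**EF with $\mathcal C_3$.** We adapt the roots-of-unity cycles of [11]. Let $\omega=\exp(\mathrm i\pi/N)$ and

$$\lambda=|1-\omega|^2/\theta=(\pi^2+o(1))\sqrt\theta\qquad(\theta\to0).$$

Define the $2N$-periodic sequences

$$
\begin{aligned}
e_k&=\left((1-\theta)\omega^{k-1},\ \tfrac12\sqrt\theta\,\mathbf b_{k-1}\right),&
z_k&=-\lambda\sum_{l\ge1}(1-\lambda)^{l-1}e''_{k-l},\\
x_k&=\left(\frac{\theta\omega^k}{1-\omega},\ e''_k+z_k\right),&
u_k&=\lambda x_k+(\theta\omega^{k-1},0).
\end{aligned}
$$

They satisfy

$$e'_k+u'_k=\omega^k,\qquad x'_{k+1}=x'_k-\theta\omega^k,\qquad z_{k+1}=z_k-u''_k .$$

Hence they form a run of EF, provided that $\eta\nabla f(x_k)=u_k$.

Orthogonality and $\mathbf b_{j+N}=-\mathbf b_j$ give $\|z_k\|^2\le\lambda\theta/4$. For small $\theta$, distinct points of the cycle are therefore at distance at least $\sqrt\theta/2$. The vectors $G_k=u_k/\lambda$ satisfy $\|G_k-x_k\|=\theta/\lambda\le\sqrt\theta/8$. With $X_k=x_k$ and $F_k=\frac12\|x_k\|^2$, we obtain

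$$B_{jk}\ge\tfrac14\|x_j-x_k\|^2,\qquad\|G_j-G_k\|\le\tfrac32\|x_j-x_k\|.$$

Thus (2) holds with $c=1/13$. If $F$ is the interpolant from Lemma 1, then EF cycles on $f=\lambda F/\eta$.

This function belongs to $\mathcal F_{\mu,L}$ when $\eta\mu\le\lambda/13$ and $\eta L\ge39\lambda$. The first condition follows from $\eta L<6$ and $\kappa\ge A/\delta$. Convergence therefore requires $\eta L<39\lambda$, and Lemma 2 gives $T=\Omega(\kappa/\sqrt\theta)$. ∎
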